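# Maintaining a maximal generalized matching deterministically in polylogarithmic amortized time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to keep a maximal generalized matching of a vertex weighted graph while edges are inserted and deleted. The algorithm is deterministic, and every edge has an exactly saturated endpoint after every update. For an initially empty graph on $n$ vertices with fixed weights in $[1,W]$, the amortized update time is $O(\log^6 n\,\log^2(nW))$, counting arithmetic operations at unit cost. In the same time we maintain a vertex cover whose weight is less than twice the minimum whenever the graph has an edge.

*Keywords:* Approximation algorithms; Dynamic graph algorithms; Vertex cover

## 1. Introduction

We give a deterministic dynamic algorithm for the minimum weight vertex cover problem with approximation bound two. It maintains the object on which Gonzalez [10] based his linear time algorithm.

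Let $G=(V,E)$ be a simple graph with vertex weights $w$. A *generalized matching* assigns a number $y(e)\ge0$ to each edge so that the sum at each vertex $v$ is at most $w(v)$. The vertex is *saturated* if equality holds, and $y$ is *maximal* if the set $S$ of saturated vertices is a vertex cover. In that case
$$w(S)\le 2\sum_e y(e)\le 2f^*,$$
where $f^*$ is the least weight of a vertex cover [2,10]. Gonzalez also observed that discarding redundant vertices makes the bound strict.

One pass over the edges finds a maximal generalized matching. We ask whether it can also be kept maximal cheaply as the graph changes. The difficulty is that a deletion may leave a vertex of high degree very slightly unsaturated, and any of its neighbors might be unsaturated too.

Earlier dynamic algorithms take one of two routes. The first keeps an ordinary maximal matching, and so handles only unit weights. Randomized algorithms do this in logarithmic [3] or constant [11] amortized time when the updates do not depend on their random choices; see [1] for set cover. The deterministic bounds in [5,9] are polynomial in $n$. The second route accepts vertices that are nearly saturated. It is deterministic [6,8] and handles weights [7], but its approximation bound is $2+\varepsilon$ and its time grows polynomially with $1/\varepsilon$. We know of no earlier deterministic algorithm with bound two and polylogarithmic update time, even for unit weights.

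Our algorithm reserves a small amount on every edge. Most vertices can then pass unused weight along paths of two edges, borrowing from the reserve, without examining their neighbors. The loans are repaid in batches. Geometric scales of edge values are familiar from [6], the rebuilding schedule is a variant of the logarithmic method [4], and short alternating paths are used for maximal matching in [5]. The main work here is to repay loans locally and to prevent the number of changes from multiplying from one scale to the next.

Throughout, $n\ge2$, the weights are fixed and lie in $[1,W]$, and $G$ is initially empty. Arithmetic is exact and has unit cost. For integer weights, numbers of $O(\log(nW))$ bits suffice.

## 2. Dynamic algorithm for maximal generalized matching

### 2.1. Stages

Put $\alpha_h=\frac12(\frac32)^h$, and let $L=O(\log n)$ be least with $\alpha_L\ge n^2$. Let $K=\kappa L$, where $\kappa$ is a large absolute integer constant. Put $t_j=K^{j-1}/n$, and let $J=O(\log(nW))$ be least with $t_{J+1}>W$.

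The algorithm has $J$ *stages*. Stage $j$ receives a graph $H_j$ on $V$ and *budgets* $b_j(v)\ge0$. We take $H_1=G$ and $b_1(v)=w(v)-\deg_G(v)/n$. Within one stage we omit the index and write
$$t=t_j,\qquad T=t_{j+1},\qquad q=t/(12L).$$

Every edge has a *value* $x(e)$ and a *loan* $\ell(e)\ge0$. Every vertex has a *remainder* $r(v)\ge0$ and a *pending amount* $p(v)$, which is zero between operations. They satisfy
$$b(v)+q\deg_H(v)=r(v)+p(v)+\sum_{e\ni v}\bigl(x(e)-\ell(e)\bigr).\tag{1}$$
A vertex is *rich* if $r(v)>0$, and *poor* otherwise. An edge with two rich ends is *heavy*. We also keep
$$-q\le x(e)\le3T,\qquad \ell(e)\le8Lq,\qquad x(e)=T\ \text{ if $e$ is heavy}.\tag{2}$$

The heavy edges form $H_{j+1}$, and $b_{j+1}=r$. For $e\in H_j$, let $z_j(e)$ be $t-q+x(e)-\ell(e)$, reduced by $T$ if $e$ is heavy. For other edges let $z_j(e)=0$. The output is $y=\sum_j z_j$.

**Lemma 1.** *If (1) and (2) hold in all stages with $p=0$, then $y$ is a maximal generalized matching and is positive on every edge.*

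**Proof.** By (2), $z_j(e)\ge t-2q-8Lq>0$ on $H_j$. Put $c_j(v)=b_j(v)+t_j\deg_{H_j}(v)\ge0$. Then $c_1=w$, and (1) gives
$$c_j(v)=c_{j+1}(v)+\sum_{e\ni v}z_j(e).$$
So $y$ is a generalized matching that leaves $c_{J+1}(v)$ unused at $v$. Since $c_{J+1}\le W<t_{J+1}$, the graph $H_{J+1}$ is empty. Every edge therefore has a poor end $v$ in some stage $j$. Then $c_{j+1}(v)=0$, so $c_{J+1}(v)=0$. □

A stage accepts five operations:

- *change* one budget, leaving it nonnegative;
- *attach* a set of edges to an isolated vertex of budget zero;
- *detach* all edges from a vertex of budget zero;
- *insert* one edge;
- *delete* one edge.

An update of $G$ becomes one insertion or deletion and two changes of size $t_1$. Each stage reports the evolution of its heavy edges and remainders to the next by these operations. The reports of stage $J$ are ignored.

An isolated vertex has $r=b$ and no other state. We therefore report a change of $r(v)$ *only when $v$ has a heavy edge*. Otherwise the current remainder accompanies the operation that next gives $v$ such an edge.

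### 2.2. The state of a stage

Each vertex has a *level* $\lambda(v)\in\{0,\dots,L\}$, initially zero. Vertices of level zero are *awake*. The others are *sleepers*, and are always poor. Put $\lambda(uv)=\max\{\lambda(u),\lambda(v)\}$.

The nonheavy edges are partitioned into $E_0,\dots,E_L$. The set $E_0$ contains only edges with awake ends, and is empty between operations. Every other nonheavy edge is either *owned* or a *star edge*. We keep five invariants.

**(A)** An owned edge in $E_h$ has level $h$. Its owner is an end of level $h$.

**(B)** A star edge in $E_h$ joins a *leaf* to a *center* of level at most $h$. The leaf is awake, and its other edges are owned edges in $E_{h+1}\cup\dots\cup E_L$. The star edges with a common center form its *star*.

**(C)** Every sleeper $v$, say of level $h$, has at least one *link*. This is a path $v,a,u$ with $va$ owned, $\lambda(a)\le h$ and $\lambda(u)<h$. Loans are split as $\ell=\sum_{h\ge1}\ell_h$, and $\ell_h(e)>0$ implies $\lambda(e)\le h$.

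**(D)** Only star edges can have negative values, and the values in each star have nonnegative sum. If one value in a star is negative, all values in that star are less than $q$. A star edge $e$ with leaf $u$ has $r(u)+x(e)\ge0$.

**(E)** For every vertex $v$ and every $h\ge\lambda(v)$,
$$C_h(v):=r(v)+p(v)+\sum_{e\ni v,\ \lambda(e)\le h}x(e)\ \ge\ \sum_{e\ni v}\sum_{g\le h}\ell_g(e).$$

Invariant (E) says that loans of level at most $h$ can be repaid without disturbing any higher sleeper.

### 2.3. Procedures

**Stars.** In the following three actions, a change in the value of a star edge is offset by the opposite change in the remainder of its leaf.

- To *refill* a star by $\delta$, raise its negative edges toward zero, one at a time, until $\delta$ is spent or none is left.
- To *draw* $\delta\le q$, lower one positive edge by $\delta$, choosing one of value at least $q$ if possible. We do this only when the center is poor and the star has sum at least $\delta$.
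- To *adjust* an edge $e$ with $x(e)<0$, raise it to zero and draw the same amount. If $x(e)\ge0$, refill by $x(e)$ and lower $e$ by the amount spent.

An adjustment preserves the sum of the star. Afterward either $x(e)=0$ or the star has no negative edge. To *release* $e$, adjust it and remove it from the star.

**Placing edges.** To *place* an edge, first release and place the star edge of any end that is a leaf. Then put the edge in $E_0$ if both ends are awake. Otherwise an end of larger level $h$ becomes its owner, and it goes to $E_h$.

A sleeper that loses its last link *wakes*: its level becomes zero and the edges it owned are placed. Whenever $r(v)$ falls to zero, the edges at $v$ that were heavy keep their values and are placed. If there are any, we report a detachment.

**Positive pending amounts.** An awake vertex with $p(v)>0$ uses a capped version of Gonzalez's greedy step.

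**procedure** SETTLE($v$)

1. If $v$ is rich, go to step 5.
2. If $v$ is a center, refill its star by $p(v)$ and deduct the amount spent from $p(v)$.
3. While $p(v)>0$ and some edge $vu$ has $u$ rich and $x(vu)<2T$, *push* the amount $\min\{p(v),r(u),2T-x(vu)\}$. That is, add it to $x(vu)$ and subtract it from $p(v)$ and $r(u)$.
4. If $p(v)>0$, the edges from $v$ to rich vertices leave their sets and stars and become heavy. If there are any, report their attachment. Lower each to $T$, adding its excess to the remainders of both ends.
5. Move $p(v)$ into $r(v)$.

**end of procedure**

A sleeper $v$ of level $h$ *sends* a piece $\delta\le q$ along a link $v,a,u$ as follows. It adds $\delta$ to $x(va)$ and to $\ell_h(au)$, and moves $\delta$ from $p(v)$ to $p(u)$. A link is discarded once it has carried a total of at least $q$, or when one of its edges is removed.

**procedure** RESTORE

1. Cut each positive $p(v)$ into $\lceil p(v)/q\rceil$ pieces of size at most $q$. Send each piece repeatedly until it is at an awake vertex.
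2. SETTLE every vertex with $p>0$.
3. Set $h=0$. While $|E_0|>\alpha_h$, increase $h$ by one and call OPEN($h$).
4. Call BUILD($g$) for $g=h,h-1,\dots,1$.

**end of procedure**

**procedure** OPEN($h$)

1. Release the star edges in $E_h$. Give the sleepers of level $h$ level zero and discard their links. Move all edges that were in $E_h$ to $E_0$.
2. Cancel each loan $\ell_h(e)$, subtracting it from $p$ at both ends. Lower every value in $E_0$ that exceeds $2T$ to $2T$, adding the excess to $p$ at both ends.
3. Each vertex $v$ with $p(v)<0$ brings $p(v)$ up to zero from the following sources, in order.
   - It uses $r(v)$.
   - It lowers its edges in $E_0$, but not below zero. Each amount is also added to $p$ at the other end.
   - If it is a center, it draws from its star in as few pieces as possible.
   - If it is a leaf, it lowers its star edge by the outstanding amount $\delta$, leaving $r(v)$ unchanged. The center refills by $\delta$ and adds the unspent part to its own pending amount.
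4. SETTLE every vertex with $p>0$.

**end of procedure**

**procedure** BUILD($h$)

1. While some vertex $u$ has exactly one edge in $E_0$, no heavy edge and no star edge, make that edge a star edge in $E_h$ with leaf $u$, and adjust it.
2. For each vertex $a$ with neighbors $v_1,\dots,v_d$ in $E_0$, form the paths $v_i,a,v_{i+1}$ for $i<d$. If $d=1$, then $a$ has a heavy edge $au$ or an edge to one of its leaves $u$; form the path $v_1,a,u$.
3. Divide the poor vertices incident with $E_0$ into two sides. For each such vertex, at most two thirds of the paths ending at it may have their other end on the same side.
4. Choose a side $X$ that meets at least half the edges of $E_0$. Give its vertices level $h$. Their links are their paths whose other end is outside $X$. Move the edges of $E_0$ that meet $X$ to $E_h$, each owned by an end in $X$.

**end of procedure**

For step 3, repeatedly move a violating vertex to the other side. If $s$ paths end at it, this takes $O(s)$ time and reduces the number of paths with both ends on one side by more than $s/3$. There are at most $2|E_0|$ paths, so the total time is $O(|E_0|)$. The side $X$ exists because every nonheavy edge has a poor end.

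Each edge lies in at most four links of one level. A new sleeper with $d$ edges in $E_0$ receives at least $d/3$ links. Each call at least halves $E_0$. Hence BUILD($h$) starts with $|E_0|\le\alpha_h$, and RESTORE ends with $E_0$ empty.

**The five operations.** Each operation below ends with RESTORE. Some temporarily raise budgets. After RESTORE, these raises are undone by separate decreases, called *corrections*.

*Change.* An increase is added to $b(v)$ and $p(v)$. A decrease is cut into as few pieces of size at most $q$ as possible. Each piece $\delta$ is handled in two steps.

- If $v$ has no nonheavy edge of value at least $q$, subtract $\min\{\delta,r(v)\}$ from $b(v)$, $r(v)$ and $\delta$.
- If $\delta$ is still positive, choose a nonheavy edge $vu$ of value at least $q$ and, subject to this, of largest level. Subtract $\delta$ from $b(v)$ and $x(vu)$, and add it to $p(u)$.

The edge exists, because $r(v)=p(v)=0<b(v)$ and (1) imply that some value at $v$ exceeds $q$.

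*Attach.* Give each new edge value $q$ and place it. None is heavy, since their common end is poor.

*Insert.* Release and place the star edge of any end that is a leaf. Give the new edge value $T$ and temporarily raise both budgets by $T-q$. If the edge is heavy, report its insertion. Otherwise place it.

*Delete.* Release $e$ if it is a star edge, and report its deletion if it is heavy. At both ends, add $x(e)$ to $p$ and temporarily raise the budget by $q+\ell(e)$. Remove $e$ with its loans and links.

*Detach $v$.* Release the star edges at $v$. Since $b(v)=0$, we now have
$$r(v)+\sum_{e\ni v}x(e)=\sum_{e\ni v}(q+\ell(e))\le t\deg_H(v),\tag{3}$$
with all terms nonnegative. Set $r(v)=0$, reporting as usual. Then remove all edges at $v$ together, treating their other ends as in a deletion.

### 2.4. Correctness

**Lemma 2.** *Every step can be carried out, and the operations preserve (1), (2) and (A)–(E).*

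**Proof.** Each transfer balances (1) by its definition.

*Invariants (A)–(C).* These hold when an ownership, star edge or link is created. A vertex rises to level $g$ only in BUILD($g$). At that time all earlier sets, links and loans of levels $1,\dots,g$ have been cleared, so the inequalities on levels persist. A leaf is released before another of its edges is placed, inserted as a heavy edge, or moved by OPEN. This gives the rest of (B).

*Invariant (D).* A negative star edge has a rich leaf and hence a poor center. Thus drawing and adjusting create no heavy edge. Refilling, drawing, joining a star and being released preserve (D) by their definitions. SETTLE pushes on a star edge only when its star has no negative edge. A decrease lowers a star edge only if its value is at least $q$, and then too the star has no negative edge.

If a decrease uses the remainder of a leaf $v$, all values at $v$ are below $q$. Then (1) gives $r(v)\ge q-x(e)$ afterward, where $e$ is its star edge. Repayment in OPEN is checked below.

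*Invariant (E).* By (D), $p(v)\ge0$ implies $C_h(v)\ge0$. This settles (E) whenever its right side is zero and $p(v)\ge0$. We consider the kinds of step in turn.

- Transfers among $r$, $p$ and edges with awake ends preserve $C_h$. So do the actions on stars, except at a leaf whose center has level greater than $h$. By (B), such a leaf has no edge of level at most $h$, so its right side is zero.

- Suppose $\delta$ is sent along a link $v,a,u$ of level $g$. At $v$ neither side changes. At $a$ both sides grow by $\delta$ if $h\ge g$, and neither changes otherwise. At $u$ the left side grows by $\delta$ and the right side by at most $\delta$.

- Suppose a decrease reduces $C_h(v)$. By the rule for choosing its source, all edges at $v$ of level greater than $h$ have value below $q$. Then (1) gives $C_h(v)\ge b(v)+\sum_{e\ni v}\ell(e)$ afterward. At the other end of a lowered edge, $C_h$ does not fall.

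- Waking a vertex $v$ of level $g$ affects only $h<g$. For such $h$, the right side is zero at $v$ and at its leaves. Any term gained by another neighbor is nonnegative.

- Cancelling $\ell_g$ reduces both sides equally for $h\ge g$. The inequalities for $h<g$ then coincide with the one for $g$.

- Building levels $g,\dots,1$ does not change which edges count for $h\ge g$. For smaller $h$ there are no loans.

- Increases, new edges and removals do not lower a left side or raise a right side, except at a detached vertex, where both become zero.

*Repayment.* After step 2 of OPEN($h$), invariant (E) gives $C_h(v)\ge0$ for every awake $v$. The edges counted in $C_h(v)$ are heavy edges, star edges and edges of $E_0$. Heavy edges enter $E_0$ when $r(v)$ is exhausted. Hence the listed sources suffice.

A center that reaches its last source has star sum at least $-p(v)$, so the sum stays nonnegative. For a leaf in debt, (B) and (C) show that the cancelled loan was on its star edge $e$. Thus $r(v)+p(v)+x(e)=C_h(v)\ge0$. Repayment leaves $r(v)+x(e)\ge0$ and never lowers $e$ below zero. The subsequent refill either restores the star's sum or removes all negative values. So (D) holds. Repayment never lowers another vertex's pending amount.

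*Bounds (2).* A link carries less than $2q$, so $\ell(e)\le8Lq$. Only a draw makes a value negative, and it leaves more than $-q$. An edge enters BUILD with value at most $2T$. Until it next does so, only the at most four links of that call can raise it above $2T$, and by less than $8q$ in total. Values of heavy edges are never changed. □

### 2.5. Running time

Fix a sequence of $U$ updates of $G$. Each stage receives at most $U$ insertions and deletions. Let $N_j$ be the number of changes received by stage $j$. Let $M_j$ be the sum of their absolute sizes, plus $t_j$ for every edge in an attachment or detachment that it receives. Then $N_1=2U$ and $M_1=2t_1U$. Within a stage put $\mu=M_j+TU$.

**Lemma 3.** *For a sufficiently large constant $\kappa$, every stage has $M_j/t_j=O(LU)$ and $\mu/q=O(L^2U)$.*

**Proof.** The constants in the following estimates do not depend on $K$.

By (2) and (3), the corrections and the pending amounts created before calls to RESTORE total $O(\mu)$. A piece crosses at most $L$ links. So the total amount carried by links, and hence the total of all loans, is $O(L\mu)$.

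Only links raise values above $2T$, and repayment passes on no more than the amount repaid. The pending amounts created in OPEN therefore total $O(L\mu)$ in absolute value. They arise at awake vertices, so they are never sent and cause no further loans. Consequently all pushes total $O(L\mu)$.

A value rises above $T$ only through links and pushes. Hence the excess removed in step 4 of SETTLE totals $O(L\mu)$. Each edge made heavy there has excess at least $T$, so there are $O(L\mu/T)$ such edges. The number of edges reported as detached is at most this number plus $U$.

Every reported change of a remainder comes from a decrease, a detachment, a repayment or SETTLE, since leaves have no heavy edges. We conclude that $M_{j+1}\le cL\mu$ for an absolute constant $c\ge1$. With $\kappa\ge2c$,
$$\frac{M_{j+1}}{t_{j+1}}\le\frac12\,\frac{M_j}{t_j}+cLU.$$
Thus $M_j/t_j\le2cLU$, and $\mu/q=12L(M_j/t_j+KU)=O(L^2U)$. □

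**Lemma 4.** *A stage makes $O(L^4U)$ placements.*

**Proof.** Call a placement *primary* if the edge is new, has just ceased to be heavy, is released by an insertion, or leaves the owner that BUILD gave it. Lemma 3 and its proof bound the first three kinds by $O(LU)$.

The last kind numbers at most three times the links lost through use or through removal of an edge. Use accounts for $O(L\mu/q)$ links. Each of the $O(LU)$ removed edges accounts for at most $4L$. So there are $O(L^3U)$ primary placements.

When a placement gives an edge an owner of level $h$, assign the edge $4h$ credits, and two more if its other end also has level $h$. A primary placement and the at most two releases it causes need $O(L)$ credits.

Every other placement results from the waking of the owner of an edge that holds credits. If the other end sleeps, it takes over the edge, which then needs at least two credits fewer. If the other end is awake, the edge enters $E_0$. It may release one star edge, whose center has level less than $h$ by (B), so that edge needs at most $4(h-1)$ credits. In each case the freed credits pay for the placements. □

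Define the *size* of a call OPEN($h$) to be $\alpha_h$ plus the number of edges that are in $E_0$ at its start or enter $E_0$ during it.

**Lemma 5.** *In each stage the calls to OPEN have total size $O(L^5U)$.*

**Proof.** Write $E_{\le h}=E_0\cup\dots\cup E_h$. Just after BUILD($h$),
$$|E_{\le h}|\le\alpha_h,\qquad |E_{\le h-1}|\le\alpha_h/2=\tfrac34\alpha_{h-1}.$$
The same holds initially. Until the next OPEN($h$), these numbers grow only through placements, and that call requires $|E_{\le h-1}|>\alpha_{h-1}$.

Let $P$ count the placements from the build to the end of that call. Then $P\ge\alpha_{h-1}/4$, and the call has size at most $2\alpha_h+P=O(P)$. Each placement is counted at most once per level. Now apply Lemma 4. □

Lemma 3 does not limit the number of very small changes. The next lemma does, and it is essential that the coefficient of $N_j$ is one.

**Lemma 6.** $N_{j+1}\le N_j+O(L^5U)$.

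**Proof.** The changes, corrections and removals give at most $N_j+O(\mu/q)$ pieces. A piece of a decrease either changes $r(v)$ or becomes pending at a neighbor. If it does both and the change is reported, then $v$ has lost a heavy edge, and we charge the report to the placement of that edge. Each pending piece causes at most one call to SETTLE in step 2 of RESTORE.

Consider such a call. If $v$ is rich, it reports at most one change. If $v$ is poor, pushes to its leaves report nothing, and a push to its center reports at most one change. All other pushes use edges of $E_0$, each at most once. These edges were placed during the current operation, and each is charged at most twice, once from each end.

Edges that become heavy in SETTLE account for $O(1)$ further reports each. There are $O(LU)$ of them in all. A received detachment accounts for at most one further change.

Finally, consider OPEN($h$). It cancels $O(\alpha_h)$ loans. Only their ends and the ends of edges in $E_0$ acquire pending amounts. Each such vertex repays at most once and is settled at most once. So its other reports are bounded by a constant times its size, and Lemma 5 applies. □

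It remains to describe the data structures. Each vertex lists its heavy edges, its edges in $E_0$, the edges it owns, its star edges and its links. It also keeps its nonheavy edges of value at least $q$ in one list for each $E_h$, with a separate list for star edges. Each edge lists the links through it. A piece of a decrease, or the journey of a pending piece, then takes $O(L)$ time, apart from placements.

Each center also lists its negative star edges, its positive star edges, and those with a rich leaf and value below $2T$. Every step of a refill except the last removes an entry from the first list. Every push to a leaf, except the last in a call to SETTLE, removes an entry from the third. We charge these steps to the creation of the entries.

SETTLE scans the vertex's edges in $E_0$ once, which is charged as in Lemma 6. Draws number $O(L\mu/q)$, plus at most one per repayment or adjustment. The remaining work in OPEN and BUILD is proportional to the sizes in Lemma 5.

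Stage $j$ therefore takes $O(LN_j+L^5U)$ time, which is $O(jL^6U)$ by Lemma 6. Whenever some $z_j(e)$ changes, we update $y(e)$ and the sums at its ends in constant time. This keeps $y$ and $S$ explicit.

**Theorem 1.** *Let an initially empty graph have $n$ vertices with fixed weights in $[1,W]$. With unit cost arithmetic, and after $O(n\log n\log(nW))$ initialization time, the deterministic algorithm above processes any $U$ edge insertions and deletions in time*
$$O\bigl(U\log^6n\,\log^2(nW)\bigr).$$
*After every update it holds an explicit maximal generalized matching and its set of saturated vertices, which is a vertex cover of weight at most $2f^*$.*

**Proof.** Correctness is given by Lemmas 1 and 2. Initialization creates $O(L)$ empty lists for each vertex in each stage. Summing the time over the stages gives $O(J^2L^6U)$. □

Gonzalez's strict inequality can be maintained too. Suppose that $G$ has an edge. If some nonisolated vertex is unsaturated, then $w(S)<2\sum_e y(e)\le2f^*$, because $y$ is positive on every edge. Otherwise $S$ consists of all nonisolated vertices, and omitting any one of them leaves a cover of weight less than $2f^*$. A counter distinguishes the two cases.

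## 3. Discussion

A maximal generalized matching can be maintained exactly and deterministically, in polylogarithmic amortized time when the weights are polynomially bounded. The approximation bound two for dynamic vertex cover therefore needs neither unit weights nor randomization.

The edge values are fractional even for unit weights, so the result does not give an ordinary maximal matching. We have not tried to minimize the powers of the logarithms. We leave open whether the bound can be made worst case, and whether the dependence on $W$ can be removed.
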